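# Approximate Kernel Selection with Many Continuous Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate kernel selection comes with guarantees when the candidate kernels can be listed. We study families that are too large to list, for binary labels, with emphasis on Gaussian kernels that have one width for each of $d$ features (ARD kernels).

We first show that the regularized least-squares criterion admits no useful approximation. With $l$ examples and regularization parameter $\mu=1/l$, every kernel is within a factor $l+1$ of the best, and no polynomial-time algorithm achieves $l^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for ARD kernels, Gaussian kernels with a full metric, and stationary kernels. For small fixed $\mu$, a small constant additive error is NP-hard to achieve.

For ARD kernels and fixed $\mu$, the obstacle turns out to be the criterion. Clipping its loss gives a tighter bound on the classification error. The clipped criterion can be minimized to any fixed accuracy from $O(\log d)$ random examples, in polynomial time of very high degree. For full metrics it remains NP-hard.

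Finally, with unrestricted computation and constant accuracy, competing with the best ARD classifier of margin $\rho$ takes $\rho^{-2}\log d$ examples, up to factors polylogarithmic in $1/\rho$ and $\log d$. Earlier bounds were linear in $d$. The positive results assume neither sparsity nor bounded features or widths.

## Introduction

The kernel fixes the hypothesis space of a kernel method, and it is usually chosen by minimizing a criterion that estimates the generalization error. Approximate kernel selection replaces this criterion by a cheaper one. Its accuracy is described by approximate consistency (Ding and Liao 2014), which is called strong when the error vanishes as the number of examples grows.

Ding et al. (2019) pursued this property for the regularized least-squares criterion. They distinguished finite candidate sets, kernels with continuous parameters, and combinations of base kernels. They treated the first case and left the other two for future work.

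With a few continuous parameters one can still search a grid. Many applications, however, learn a width for every feature (Chapelle et al. 2002; Chen et al. 2017), a linear transformation of the input (Huang et al. 2025), or a combination of infinitely many base kernels (Argyriou et al. 2006). A grid is then exponentially large, and local search is used in practice. Two questions arise. Can a nearly optimal kernel be found efficiently? Must the number of examples grow with the number of parameters?

This paper makes four contributions to these questions. First, we show that for small fixed $\mu$, no polynomial-time method selects a kernel with vanishing error from these families unless $\mathrm P=\mathrm{NP}$. Second, we prove an inapproximability factor of $l^{1-\epsilon}$ at $\mu=1/l$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Its exponent is optimal. Third, we give an approximation scheme for ARD kernels at fixed $\mu$. It minimizes a clipped, nonconvex version of the criterion, although the convex version is NP-hard to minimize over the same family. Finally, we determine the margin dimension of ARD kernels up to logarithmic factors. Not knowing any of the $d$ widths multiplies the sample complexity of large-margin classification by only about $\log d$.

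## Related Work

Giesen, Laue, and Wieschollek (2014) follow an approximate solution path along one kernel parameter. Meyer and Musco (2020) discretize spectral mixture kernels by a net that is exponential in the number of components. Methods for infinitely many base kernels rely on a nonconvex subproblem, such as maximizing a trigonometric polynomial (Argyriou et al. 2006; Bullins, Zhang, and Zhang 2018). We do not know of an earlier tight inapproximability result for these selection problems. Song, Zadik, and Bruna (2021) prove hardness of learning one-dimensional periodic targets under lattice assumptions, with a frequency that grows with the dimension. Our first theorem assumes only $\mathrm P\ne\mathrm{NP}$ and uses targets of constant norm.

Our reductions use established tools. Smooth label cover and its encoding by a subspace come from (Khot and Saket 2011; Guruswami et al. 2016), and our decoding follows (Briët, Regev, and Saket 2017). Amplification by sampled products appears in (Berman and Schnitger 1992; Håstad and Venkatesh 2004). Theorem 1(b) is a direct consequence of (Feldman et al. 2012).

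On the statistical side, bounds for learned kernels depend on the pseudo-dimension of the family (Srebro and Ben-David 2006; Ying and Campbell 2010). For unrestricted ARD kernels the best of these gives $\tilde O(d+\rho^{-2})$ examples at constant accuracy. A logarithmic dependence is known for convex combinations of finitely many kernels (Cortes, Mohri, and Rostamizadeh 2010). That result bounds the Rademacher complexity, which does not decay for ARD kernels until $l$ exceeds $d$.

We instead sample features by leverage scores, as Paul, Magdon-Ismail, and Drineas (2015) do for linear classifiers. We also use Maurey's sampling argument (Pisier 1981), exponential shifts (Miller, Peng, and Xu 2013), and enumeration of short expansions (Ben-David and Simon 2000).

## Notations and Preliminaries

The training set is $\{(x_i,y_i)\}_{i=1}^l$, with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. Repetitions are allowed. All kernels satisfy $\kappa(x,x)=1$. We write $\mathbf K$ for the kernel matrix, $\mathcal H_\kappa$ for the reproducing kernel Hilbert space, and $\|f\|$ for its norm. Thus $|f(x)|\le\|f\|$.

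For a vector of widths $\gamma\in[0,\infty)^d$, let
$$\|u\|_\gamma^2=\sum_a\gamma_au_a^2,\qquad \kappa_\gamma(x,x')=\exp(-\|x-x'\|_\gamma^2).$$
We call $\gamma$ *$m$-sparse* if it has at most $m$ nonzero entries. We consider three nested families.

- $\mathcal K_{\rm ard}$ consists of the kernels $\kappa_\gamma$.
- $\mathcal K_{\rm met}$ consists of the kernels $\exp(-(x-x')^{\rm T}\Gamma(x-x'))$ with $\Gamma\succeq0$.
- $\mathcal K_{\rm sta}$ consists of all continuous translation-invariant kernels. It is closed under products and convex combinations.

## Approximate Kernel Selection

The criterion of (Ding et al. 2019) is
$$\mathcal C(\mathbf K)=\mu\,\boldsymbol y^{\rm T}(\mathbf K+\mu l\mathbf I)^{-1}\boldsymbol y=\min_{f\in\mathcal H_\kappa}\ \frac1l\sum_i(1-y_if(x_i))^2+\mu\|f\|^2 .$$

We also use a clipped version. Let $\phi(t)$ equal $1$ for $t\le0$, $(1-t)^2$ for $0\le t\le1$, and $0$ for $t\ge1$. Define
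$$\bar{\mathcal E}(\kappa,f)=\frac1l\sum_i\phi(y_if(x_i))+\mu\|f\|^2,\qquad \bar{\mathcal C}(\mathbf K)=\inf_{f\in\mathcal H_\kappa}\bar{\mathcal E}(\kappa,f).$$
Since $1[t\le0]\le\phi(t)\le(1-t)^2$, the clipped criterion is the tighter of the two bounds on the training error. The function $\phi$ is 2-Lipschitz, and
$$\phi(t)\le\phi(wt)\quad\text{for all } t\in\mathbb R,\ w\in[0,1].\tag{1}$$

**Definition 1.** *A kernel $\hat\kappa$ has selection error $\epsilon$ in a family $\mathcal K$ if its criterion value exceeds the infimum over $\mathcal K$ by at most $\epsilon$.*

If an approximate criterion is within $\varepsilon(l)$ of the accurate one throughout $\mathcal K$, its minimizer has selection error $2\varepsilon(l)$. This is the purpose of strong approximate consistency.

## Hardness of Approximate Kernel Selection

We begin with fixed $\mu$, the regime of (Ding et al. 2019). All proofs are in the Appendix.

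**Theorem 1.** *Fix $\mu\in(0,1/14)$ and a sufficiently small $\epsilon>0$. In each part, it is NP-hard to distinguish the two cases.*

*(a) Either some kernel in $\mathcal K_{\rm met}$ with $\Gamma$ of rank one has $\bar{\mathcal C}\le\mathcal C\le7\mu$, or every kernel in $\mathcal K_{\rm sta}$ has $\mathcal C\ge1-\epsilon$ and $\bar{\mathcal C}\ge\frac12-\epsilon$.*

*(b) Either some kernel in $\mathcal K_{\rm ard}$ has $\mathcal C\le\frac12+\mu+\epsilon$, or every kernel in $\mathcal K_{\rm ard}$ has $\mathcal C\ge1-\epsilon$.*

Consequently, unless $\mathrm P=\mathrm{NP}$, an approximation to $\mathcal C$ cannot be both strongly consistent, uniformly over one of these families and over $d$, and minimizable in polynomial time.

At $\mu=1/l$, every kernel satisfies $1/(l+1)\le\mathcal C\le1$. Ignoring the data is therefore an $(l+1)$-approximation. The next theorem shows that this is nearly the best possible.

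**Theorem 2.** *Let $\mathcal K=\mathcal K_{\rm ard}$, or let $\mathcal K_{\rm met}\subseteq\mathcal K\subseteq\mathcal K_{\rm sta}$. Let $\mu=1/l$ and fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\inf_{\kappa\in\mathcal K}\mathcal C(\mathbf K)$ within a factor $l^{1-\epsilon}$. For $\mathcal K_{\rm ard}$ this holds even with binary features.*

The same hardness applies to finding such a kernel, provided its matrix can be evaluated in polynomial time.

## Sparse Approximate Kernel Selection

To search $\mathcal K_{\rm ard}$ efficiently, we would like to replace every kernel by a sparse one. This cannot be done by approximating the kernel matrix. Let the inputs be the unit vectors and let all widths be 1. Every off-diagonal entry is then $e^{-2}$, while a sparse kernel has almost all entries equal to 1.

We show that the discarded features act only as a factor in $[0,1]$ on each prediction. By (1), removing such a factor cannot increase the clipped loss. For $\eta\in(0,1/10]$, set
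$$A=\frac1{2\eta},\quad N=\lceil\eta^{-4}\rceil,\quad\tau=\eta^3,\quad m=\left\lceil16N^3\tau^{-3-4\lceil\tau^{-2}\rceil}\right\rceil.\tag{2}$$
None of these depends on $d$, $l$ or the data.

**Lemma 1.** *Let $f\in\mathcal H_{\kappa_\gamma}$ with $\|f\|\le1$. There are an $m$-sparse $\gamma'$, training inputs $c_1,\dots,c_N$, coefficients $b_j\in\{-1,0,1\}$ and weights $w_i\in[0,1]$ such that $g=\frac AN\sum_jb_j\kappa_{\gamma'}(c_j,\cdot)$ satisfies*
$$\frac1l\sum_i|f(x_i)-w_ig(x_i)|\le2\eta,\qquad\|g\|^2\le\|f\|^2+2\eta .$$

To discretize the width of feature $a$, we use the grid
$$G_a(\theta)=\{0\}\cup\left\{\frac{k\theta}{(x_{ia}-x_{ja})^2}:\ x_{ia}\ne x_{ja},\ k=1,\dots,\lceil\theta^{-2}\rceil\right\}.$$

**Algorithm 1** Sparse Approximate Kernel Selection

```
Require: training data, regularization parameter μ, accuracy ε
Ensure:  an ARD kernel and a function in its RKHS
 1: Set η = ε√μ/10, and set A, N, τ, m by (2);
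 2: for each m-sparse γ with γ_a ∈ G_a(τ/m) for all a do
 3:    for all training inputs c_1,…,c_N and all b ∈ {−1,0,1}^N do
 4:       f = (A/(N√μ)) Σ_j b_j κ_γ(c_j, ·);
 5:       Evaluate the clipped objective of (κ_γ, f);
 6:    end for
 7: end for
 8: return the pair with the smallest objective;
```

For a distribution on examples, let $\bar{\mathcal R}(\kappa,f)=\mathbb E\,\phi(yf(x))+\mu\|f\|^2$.

**Theorem 3.** *Fix $\mu,\epsilon\in(0,1]$. Algorithm 1 uses $(2ld)^{O_{\mu,\epsilon}(1)}$ arithmetic operations and kernel evaluations. Its output satisfies*
$$\bar{\mathcal E}(\hat\kappa,\hat f)\le\inf_{\kappa\in\mathcal K_{\rm ard}}\bar{\mathcal C}(\mathbf K)+\epsilon .$$
*If the examples are i.i.d., then with probability at least $1-\delta$,*
$$\Pr[y\hat f(x)\le0]\le\bar{\mathcal R}(\hat\kappa,\hat f)\le\inf_{\kappa\in\mathcal K_{\rm ard},\,f\in\mathcal H_\kappa}\bar{\mathcal R}(\kappa,f)+\epsilon+O_{\mu,\epsilon}\!\left(\sqrt{\frac{\log(2dl/\delta)}{l}}\right).$$

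Apply the second statement to the uniform distribution on a training set. It shows that $O_{\mu,\epsilon}(\log d)$ random examples give selection error $2\epsilon$ for $\bar{\mathcal C}$ with probability $0.99$, in time independent of $l$. By Theorem 1, polynomial time is lost if we either remove the clipping or allow full metrics, unless $\mathrm P=\mathrm{NP}$.

The constants in Theorem 3, including the degree of the polynomial, are exponential in a power of $1/(\mu\epsilon)$. When computation is unrestricted, we can determine the number of examples almost exactly.

**Definition 2.** *The margin dimension $D_\rho$ is the largest $n$ for which some $x_1,\dots,x_n\in\mathbb R^d$ have the following property. For every $\sigma\in\{-1,1\}^n$, there are $\kappa\in\mathcal K_{\rm ard}$ and $f\in\mathcal H_\kappa$ with $\|f\|\le1$ and $\sigma_if(x_i)\ge\rho$ for all $i$.*

**Theorem 4.** *For $0<\rho\le1/2$ and $d\ge3$,*
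$$D_\rho=O\!\left(\frac{\log d}{\rho^2}\,\log^4\frac{\log d}{\rho}\right).$$
*Moreover $D_\rho=\Omega(\rho^{-2})$, and $D_\rho=\Omega(\rho^{-2}\log d)$ when $d\ge\rho^{-4}$.*

*Consequently, $O(D_\rho\epsilon^{-2}\log^2(D_\rho/\epsilon)+\epsilon^{-2}\log(1/\delta))$ examples from any distribution suffice to learn, with probability $1-\delta$, a classifier whose error is at most*
$$\inf_{\kappa\in\mathcal K_{\rm ard},\ \|f\|\le1}\Pr[yf(x)<\rho]+\epsilon .$$
*For sufficiently small $\epsilon$ and $\delta$, $\Omega(D_\rho/\epsilon^2)$ examples are necessary. The learner is not claimed to be efficient or to output a kernel machine.*

Uniform convergence over the family cannot give this result. If $x_i$ is the $i$-th unit vector, the unit-norm function $\kappa_\gamma(0,\cdot)$ takes the values $e^{-\gamma_i}$, which are arbitrary in $(0,1]$. The Rademacher complexity on these $d$ points is therefore at least $1/2$.

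## Conclusions

For kernel families with many continuous parameters, the least-squares criterion is essentially inapproximable under standard complexity assumptions. For ARD kernels and fixed regularization, a tighter clipped criterion has an approximation scheme, and the statistical cost of choosing all $d$ widths is nearly logarithmic in $d$. These results support the suggestion of (Ding et al. 2019) that approximations should be designed for the learning criterion: a sparse kernel can match the clipped criterion even when it cannot approximate the matrix. Our results are theoretical, and finding a practical algorithm with comparable guarantees remains open.

## Appendix: Proofs of Theorems 1 and 2

We use three elementary facts.

**(F1)** For $J\subseteq\{1,\dots,l\}$, let $\beta_J=\|\frac1l\sum_{i\in J}y_i\kappa(x_i,\cdot)\|$, and write $\beta$ when $J$ contains all indices. The objective of $f$ is at least $1-2\beta\|f\|+\mu\|f\|^2$, so
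$$\mathcal C\ge1-\beta^2/\mu.$$
If $|J|\ge l/3$, then also
$$\mathcal C\ge\tfrac1{36}\min\{1,\mu/\beta_J^2\}.$$
Indeed, either $\|f\|>1/(6\beta_J)$, or $\frac1l\sum_{i\in J}(1-y_if(x_i))\ge1/6$ and Cauchy–Schwarz bounds the loss below by $1/36$.

**(F2)** If every feature takes two values, then $\kappa_\gamma(x,x')=\mathbb E_S\,1[x_S=x'_S]$. Here $S$ contains each feature $a$ independently with probability $1-e^{-\gamma_a\Delta_a^2}$, where $\Delta_a$ is the difference of its two values.

**(F3)** Suppose the inputs take $r$ distinct values on a set $S$ of features, and these values determine the labels. Large widths on $S$ and zero widths elsewhere make the Gram matrix of the $r$ values at least $\mathbf I/2$. The labels then have an interpolant with $\|f\|^2\le2r$.

A label cover instance consists of a regular graph $(V,E)$, alphabets $\Sigma,\Sigma'$, and maps $\pi_{eu},\pi_{ev}:\Sigma\to\Sigma'$ for every edge $e=(u,v)$. A labeling $\ell:V\to\Sigma$ satisfies $e$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

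**Smooth label cover** (Guruswami et al. 2016; see also Briët, Regev, and Saket 2017). *For all $\zeta,\nu,\alpha>0$, there are constant-size alphabets and an integer $t=t(\zeta)$ for which it is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances have three properties.*

1. *For every $v$ and all $a\ne a'$, a random edge $e$ at $v$ has $\pi_{ev}(a)=\pi_{ev}(a')$ with probability at most $\nu$.*
2. *Every preimage $\pi_{ev}^{-1}(b)$ has at most $t$ elements.*
3. *Every set of at least $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.*

**Lemma 2.** *For every $\delta\in(0,1)$ and suitable $\zeta,\nu,\alpha$, an instance can be mapped in polynomial time to a training set with the following properties. In the YES case, a kernel in $\mathcal K_{\rm met}$ with $\Gamma$ of rank one has an interpolant with $\|f\|^2\le7$. In the NO case, $|\frac1l\sum_jy_je^{\mathrm i\omega^{\rm T}x_j}|\le\delta$ for all $\omega$.*

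*Proof.* Let $H\subseteq\mathbb R^{V\times\Sigma}$ be the subspace defined by
$$\sum_{a\in\pi_{eu}^{-1}(b)}\theta_{ua}=\sum_{a\in\pi_{ev}^{-1}(b)}\theta_{va}\qquad\text{for all } e=(u,v),\ b\in\Sigma'.\tag{3}$$
Its orthogonal projector $\mathbf P$ is rational and computable in polynomial time. Let $Z_{+1}=\{0,4,5\}$ and $Z_{-1}=\{1,2,6\}$. These sets have equal sums and equal sums of squares. For every vertex $v$, label $y$, and vector $z$ with entries in $Z_y$ on the block $\{v\}\times\Sigma$ and zeros elsewhere, include the example $(\mathbf Pz,y)$.

*YES case.* The indicator vector $w$ of a satisfying labeling lies in $H$. Hence $w^{\rm T}\mathbf Pz=z_{v,\ell(v)}\in Z_y$. Take $\Gamma=3ww^{\rm T}$. The examples project onto six integers that determine the label. The Gram matrix of these integers has least eigenvalue at least $1-2\sum_{k\ge1}e^{-3k^2}>0.9$. The interpolant therefore has squared norm below 7.

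*NO case.* Put $\theta=\mathbf P\omega\in H$, and let $p_\pm$ be the characteristic functions of the uniform distributions on $Z_{\pm1}$. The sum in the lemma is the average over $v$ of
$$F_v=\tfrac12\Big(\prod_ap_+(\theta_{va})-\prod_ap_-(\theta_{va})\Big).$$
Let $\langle s\rangle$ be the distance from $s$ to $2\pi\mathbb Z$. Both sets contain two consecutive integers, so $|p_\pm(s)|\le e^{-c_0\langle s\rangle^2}$. Their first two moments agree, so $|p_+(s)-p_-(s)|\le C_0\langle s\rangle^3$. Here $c_0,C_0$ are absolute constants. With $Q_v=\sum_a\langle\theta_{va}\rangle^2$, these bounds give
$$|F_v|\le e^{-c_0Q_v},\qquad|F_v|\le C_0Q_v\max_a\langle\theta_{va}\rangle .$$

Suppose the average exceeds $\delta$ in modulus. Then at least a fraction $\alpha=\delta/2$ of the vertices have $|F_v|\ge\delta/2$. Call these vertices active. Each has $Q_v\le R$ and $\max_a\langle\theta_{va}\rangle\ge\lambda$, where $R,\lambda>0$ depend only on $\delta$. For active $v$, define
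$$A_v=\{a:\langle\theta_{va}\rangle\ge\lambda/2\},\qquad B_v=\{a:\langle\theta_{va}\rangle\ge\lambda/(4t)\}.$$
Then $1\le|A_v|\le4R/\lambda^2$ and $|B_v|\le16t^2R/\lambda^2$.

Choose $\zeta=\frac{\delta^2}{16}(\lambda^2/4R)^2$, which fixes $t$. Call an edge good if both endpoints are active and its two maps are injective on the respective sets $B_u,B_v$. By properties 1 and 3, a small enough $\nu$ makes at least a $\delta^2/16$ fraction of the edges good.

On a good edge, take $a$ with $\langle\theta_{ua}\rangle\ge\lambda$ and let $b=\pi_{eu}(a)$. The left side of (3) is at distance at least $3\lambda/4$ from $2\pi\mathbb Z$. On the right side, at most one index lies in $B_v$, and the other terms contribute at most $\lambda/4$ to this distance. Hence some $a'\in A_v$ has $\pi_{ev}(a')=b$.

Labeling each active vertex by a random element of $A_v$ thus satisfies at least a $\zeta$ fraction of the edges in expectation. This is a contradiction. ∎

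**Proof of Theorem 1.** (a) Use Lemma 2. In the YES case, the interpolant gives $\mathcal C\le7\mu$. In the NO case, Bochner's theorem gives $\beta\le\delta$ for every stationary kernel. Hence $\mathcal C\ge1-\delta^2/\mu$ by (F1).

For $\bar{\mathcal C}$, it suffices to consider $\|f\|\le B=\mu^{-1/2}$. Let $h(t)=(\phi(t)-\phi(-t))/2$. Since $\phi(t)+\phi(-t)\ge1$, we have $\phi(yt)\ge\frac12+yh(t)$. Choose a polynomial $\sum_jq_jt^j$ within $\epsilon/2$ of $h$ on $[-B,B]$. The function $f^j$ has norm at most $B^j$ for the stationary kernel $\kappa^j$. Therefore
$$\bar{\mathcal C}\ge\tfrac12-\tfrac\epsilon2-\delta\sum_j|q_j|B^j.$$
A small enough $\delta$ proves (a).

(b) Feldman et al. (2012) show that, for every $\delta>0$, it is NP-hard to distinguish the following two cases for examples in $\{0,1\}^d$. In the first, a conjunction agrees with a $1-\delta$ fraction of the labels. In the second, no halfspace agrees with more than a $\frac12+\delta$ fraction. We may assume $|\frac1l\sum_iy_i|\le2\delta$, since this can be checked and always holds in the second case.

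In the first case, give large widths to the variables of the conjunction and zero widths to the rest. If $c$ satisfies the conjunction, then $\kappa_\gamma(c,\cdot)$ is arbitrarily close to its indicator. This gives $\mathcal C\le\frac12+\mu+5\delta$.

In the second case, every subcube $T$ and its complement are halfspaces, so $m_T=\frac1l\sum_iy_i1[x_i\in T]$ satisfies $|m_T|\le2\delta$. For the kernel $1[x_S=x'_S]$, we have $\beta^2=\sum_Tm_T^2\le2\delta$, where $T$ runs over a partition into subcubes. By (F2), the same bound holds for every ARD kernel. Now apply (F1). ∎

**Proof of Theorem 2.** Fix a small $\delta$ with $1/\delta$ an integer. Given a label cover instance, let
$$k=\lceil\log_2\max\{|V||\Sigma|,|E|\}\rceil,\qquad l=\delta^{-2k}.$$
Then $l$ is polynomial in the size of the instance. We will draw $l$ independent examples in dimension $d\le4^k$ with two properties.

- In the YES case, some kernel in $\mathcal K$ has an interpolant with $\|f\|^2\le2\cdot8^k$.
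- In the NO case, with probability at least $0.9$, every kernel in $\mathcal K$ has a set $J$ with $|J|\ge l/3$ and $\beta_J^2=O(d\log(dl)/l)$.

At $\mu=1/l$, the infimum of $\mathcal C$ is at most $2\cdot8^k/l$ in the YES case. By (F1), it is $\Omega(1/(4^k\log(dl)))$ in the NO case. For small enough $\delta$ and large instances, the ratio exceeds $l^{1-\epsilon}$, which proves the theorem.

*Full metrics and stationary kernels.* Concatenate $k$ independent uniform examples from Lemma 2 and multiply their labels. In the YES case, the product of the $k$ interpolants has squared norm at most $7^k$ for the product kernel, which lies in $\mathcal K_{\rm met}$.

In the NO case, $|\mathbb E\,ye^{\mathrm i\omega^{\rm T}x}|\le\delta^k=l^{-1/2}$ for all $\omega$. Write $\omega^{\rm T}x=\theta^{\rm T}z$, where $z\in\{0,\dots,6\}^d$ is the vector before projection. The empirical deviation is $2\pi$-periodic in each coordinate of $\theta$ and is $12d$-Lipschitz in the maximum norm. Hoeffding's inequality on a grid of $(O(dl))^d$ points bounds it uniformly by $O(\sqrt{d\log(dl)/l})$. Bochner's theorem gives the second property, with $J$ containing all indices.

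*ARD kernels.* Orient the edges arbitrarily. To draw an example, choose a uniform edge $e=(u,v)$. For each $j=1,\dots,k$, independently choose uniform $y^j\in\{\pm1\}$ and $r^j\in\{\pm1\}^{\Sigma'}$, and set
$$x_{j,u,a}=r^j_{\pi_{eu}(a)},\qquad x_{j,v,a}=y^jr^j_{\pi_{ev}(a)} .$$
Set the features of all other vertices to 1. Add $|E|$ binary features that identify $e$, and let $y=\prod_jy^j$.

In the YES case, keep the edge features and all features $(j,v,\ell(v))$. They take at most $|E|4^k$ values. They determine $y$, because $x_{j,u,\ell(u)}x_{j,v,\ell(v)}=y^j$. Now (F3) gives the first property.

In the NO case, first consider one copy $j$ and a set $S=(S_v)_{v\in V}$ of its features. For two independent examples on the edge $e$, let
$$q_e(S)=\mathbb E\big[y^jy'^j\,1[x_S=x'_S]\big]\ge0 .$$
If $\pi_{eu}(S_u)$ and $\pi_{ev}(S_v)$ are disjoint, then $x_S$ is independent of $y^j$, so $q_e(S)=0$. If either set has at least $R$ elements, then $q_e(S)\le\Pr[x_S=x_S']\le2^{-R}$.

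Among the remaining edges, those with $|S_u|,|S_v|\le R$ form at most an $R^2\zeta$ fraction of $E$, as a random labeling from the sets $S_v$ shows. The others form at most an $R^2\nu$ fraction, by property 1. Thus, for suitable constants $R,\zeta,\nu$,
$$\mathbb E_e\,q_e(S)\le2^{-R}+R^2(\zeta+\nu)\le\delta^2/2\qquad\text{for every } S.$$

Fix $\gamma$, and let $q_{ej}$ be the mean of $q_e(S)$ under the distribution (F2) for copy $j$. By Markov's inequality, a set $F$ of at least half the edges has $\frac1k\sum_jq_{ej}\le\delta^2$. For $e\in F$, independence of the copies and the AM–GM inequality give
$$\big\|\mathbb E[y\,\kappa_\gamma(x,\cdot)\mid e]\big\|^2=\prod_jq_{ej}\le\delta^{2k}=1/l .$$
Let $J$ index the sampled examples whose edge lies in $F$.

It remains to control the sampling error for all $\gamma$ at once. For fixed $S$ and $F$, consider the empirical mean of $y\,1[e\in F]\,\kappa(x,\cdot)$ minus its expectation, where $\kappa=1[x_S=x'_S]$. Its norm has mean at most $l^{-1/2}$ and bounded differences $2/l$. McDiarmid's inequality and a union bound over at most $4^d$ pairs $(S,F)$ bound all these norms by $O(\sqrt{d/l})$, with probability at least $0.95$. The squared norm is linear in the kernel, so (F2) extends the bound to every $\kappa_\gamma$.

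Finally, every $F$ with $|F|\ge|E|/2$ receives at least $l/3$ examples, except with probability $2^{|E|}e^{-l/18}\le0.05$. This gives the second property. ∎

## Appendix: Proofs of Theorems 3 and 4

Sampling features need not preserve the distance from a point to a center. It does preserve differences of such distances.

**Lemma 3.** *Fix $\gamma$, centers $c_1,\dots,c_N$ and $M\ge1$. Let $s_a$ be the $a$-th diagonal entry of the orthogonal projector onto the span of the vectors $(\sqrt{\gamma_a}(c_{ja}-c_{ka}))_a$. Let $p_a=\min\{1,Ms_a\}$. Independently set $\gamma'_a=\gamma_a/p_a$ with probability $p_a$, and $\gamma'_a=0$ otherwise.*

*Then $\gamma'$ has at most $MN$ nonzero entries in expectation. For all $x,j,k$, the variable $\|x-c_j\|_{\gamma'}^2-\|x-c_k\|_{\gamma'}^2$ has mean $\|x-c_j\|_\gamma^2-\|x-c_k\|_\gamma^2$ and standard deviation at most*
$$\big(\|x-c_j\|_\gamma^2+\|x-c_k\|_\gamma^2\big)/\sqrt M .$$

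*Proof.* We have $\sum_as_a\le N$. The variable equals $\sum_a\gamma'_au_av_a$, where $u=c_k-c_j$ and $v=2x-c_j-c_k$. By the definition of $s_a$, we have $\gamma_au_a^2\le s_a\|u\|_\gamma^2$. In particular, terms with $p_a=0$ vanish, which gives the mean. The variance is at most
$$\sum_{0<p_a<1}\frac{\gamma_a^2u_a^2v_a^2}{Ms_a}\le\frac{\|u\|_\gamma^2\|v\|_\gamma^2}{M}.$$
By the parallelogram law, $\|u\|_\gamma\|v\|_\gamma\le\|x-c_j\|_\gamma^2+\|x-c_k\|_\gamma^2$. ∎

**Proof of Lemma 1.**

*Step 1: few centers.* Let $T=\frac1l\sum_i\kappa_\gamma(x_i,\cdot)\otimes\kappa_\gamma(x_i,\cdot)$ and $f_1=T(T+\eta^2)^{-1}f$. Then $\|f_1\|\le\|f\|$. Since $\sqrt t/(t+\eta^2)\le A$ for all $t\ge0$, the root mean square of $f-f_1$ on the data is at most $\eta/2$. For the same reason, $f_1=\frac1l\sum_iu_i\kappa_\gamma(x_i,\cdot)$ with $\frac1l\sum_i|u_i|\le A$.

Draw $N$ independent pairs $(c_j,b_j)$. Each equals $(x_i,\operatorname{sign}u_i)$ with probability $|u_i|/(lA)$, and $(x_1,0)$ with the remaining probability. Then $h=\frac AN\sum_jb_j\kappa_\gamma(c_j,\cdot)$ satisfies $\mathbb E\|h-f_1\|^2\le A^2/N\le\eta^2/4$. We can therefore fix $h$ with
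$$\|h\|\le\|f\|+\eta/2,\qquad\frac1l\sum_i|f(x_i)-h(x_i)|\le\eta .$$

*Step 2: the sampling rate.* We apply Lemma 3 to these centers, with one of the values
$$M=4N^2\tau^{-3-4k},\qquad0\le k<\lceil\tau^{-2}\rceil .$$
For a training input $x$, let $c$ be its nearest center under $\gamma$. Put $z=\|x-c\|_\gamma^2$ and $z_j=\|x-c_j\|_\gamma^2$. Primes denote the same distances under $\gamma'$. If $z=0$, then $z'=0$. Otherwise let $q_a=\gamma_a(x_a-c_a)^2/z$. These numbers sum to 1, and $z'/z$ is the sum of $q_a/p_a$ over the sampled features.

Call a feature with $s_a>0$ light if $q_a/s_a\le\tau^3M$, heavy if $q_a/s_a>M/\tau$, and intermediate otherwise. The intermediate ranges for different $k$ are disjoint. We can thus fix $M$ so that the total $q$-mass of the intermediate features, averaged over the training inputs, is at most $\tau^2$. Each of the following events then has probability at most $\tau$, averaged over the inputs.

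- Some heavy feature is sampled. This follows from $\sum_{\rm heavy}Ms_a\le\tau$.
- The light features contribute more than $1+\tau$ to $z'/z$. Their contribution has mean at most 1 and variance at most $\tau^3$.
- The intermediate features contribute more than $\tau$. This is Markov's inequality.
- For some $j$, $|(z'_j-z'+z)-z_j|>\tau z_j$. By Lemma 3 and $z\le z_j$, this has probability at most $4N/(M\tau^2)$.

Call $x$ good if none of these events occurs. A good $x$ has $z'\le(1+2\tau)z$.

*Step 3: comparing the functions.* For a good $x$,
$$e^{z'-z}\kappa_{\gamma'}(x,c_j)=e^{-(1+\theta_j)z_j}\quad\text{with }|\theta_j|\le\tau .$$
This differs from $\kappa_\gamma(x,c_j)$ by at most $\tau z_je^{-z_j/2}\le\tau$. Replacing $e^{z'-z}$ by $w=\min\{1,e^{z'-z}\}$ changes it by at most $2\tau ze^{-z/2}\le2\tau$. Hence $|h(x)-wg(x)|\le3\tau A$. For the other inputs we take $w=0$ and use $|h(x)|\le2$.

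By Lemma 3 with $x=c_k$, all squared distances between centers are preserved within a factor $1\pm\tau$, except with probability $\tau$. In that event $\|g\|^2\le\|h\|^2+\tau A^2$. By Markov's inequality, there is an outcome in this event with at most $4MN\le m$ sampled features and at most a $16\tau$ fraction of inputs that are not good. For this outcome, the mean error is at most $\eta+3\tau A+32\tau\le2\eta$, and $\|g\|^2\le\|f\|^2+2\eta$. ∎

**Proof of Theorem 3.** Round a width $\gamma_a$ down to $G_a(\theta)$. For each pair of inputs, either $\gamma_a(x_{ia}-x_{ja})^2$ changes by at most $\theta$, or it stays at least $1/\theta$. In both cases the corresponding factor of the kernel changes by at most $\theta$. Rounding an $m$-sparse vector therefore changes every entry of $\mathbf K$ by at most $m\theta$.

Let $(\kappa,F)$ be any pair with $\kappa\in\mathcal K_{\rm ard}$ and $\bar{\mathcal E}(\kappa,F)\le1$, the value of the zero function. Apply Lemma 1 to $f=\sqrt\mu F$ and round the widths with $\theta=\tau/m$. Both conclusions of the lemma remain true with $3\eta$ in place of $2\eta$, and $g/\sqrt\mu$ is one of the candidates of Algorithm 1. By (1),
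$$\phi\big(y_ig(x_i)/\sqrt\mu\big)\le\phi\big(y_iw_ig(x_i)/\sqrt\mu\big)\le\phi(y_iF(x_i))+\frac2{\sqrt\mu}|f(x_i)-w_ig(x_i)| .$$
The objective of this candidate exceeds $\bar{\mathcal E}(\kappa,F)$ by at most $6\eta/\sqrt\mu+3\eta\le\epsilon$. There are at most $(1+d\max_a|G_a|)^m(3l)^N$ candidates, which proves the first statement.

The output lies in the union $\mathcal F$ of the balls of radius $\mu^{-1/2}$ over all $m$-sparse kernels. The empirical Rademacher complexity of $\mathcal F$ is
$$\frac1{l\sqrt\mu}\,\mathbb E_\sigma\sup_{\gamma\ m\text{-sparse}}\sqrt{\sigma^{\rm T}\mathbf K_\gamma\sigma}.$$
Rounding with $\theta=1/(ml)$ changes each quadratic form by at most $l$ and leaves $(2dlm)^{O(m)}$ matrices. For each of them, the square root has mean at most $\sqrt l$ and bounded differences 2. The complexity is therefore $O(\sqrt{m\log(2dlm)/(\mu l)})$. The second statement follows from the Rademacher bound for bounded Lipschitz losses (Bartlett and Mendelson 2002), together with Hoeffding's inequality for one nearly optimal pair $(\kappa,F)$. ∎

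**Proof of Theorem 4.** Let $x_1,\dots,x_n$ be as in Definition 2, with $n\ge3$, and put $L=\ln n$. We show that every labeling $\sigma$ is close to a member of one short list. Fix $\sigma$ and its witnesses $\gamma$ and $f$. Distances and inner products below are taken with respect to $\gamma$.

*Step 1: clusters.* Choose as centers a maximal subset of the points with pairwise squared distances above $L$. Their Gram matrix has norm at most $1+ne^{-L}=2$. Their number $N$ therefore satisfies $N\rho^2\le\sum_cf(c)^2\le2$.

Let $\Lambda=10^6L^2$. Give the centers independent exponential offsets $b_c$ of mean $\Lambda$, and assign $x$ to the center $c(x)$ that minimizes
$$S_c(x)=\|x-c\|_\gamma^2-b_c .$$
Call $x$ padded if all other scores are larger by at least $\Lambda/100$. Given the other offsets, memorylessness shows that a center wins by this gap with at least $e^{-1/100}$ times its probability of winning. Summing over centers, each point is padded with probability at least $0.99$.

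All offsets are at most $2\Lambda L$ with probability at least $1-1/n$. We can thus fix offsets in $[0,2\Lambda L]$ for which at most $n/50$ points are not padded. By maximality of the set of centers, every point then satisfies
$$\|x-c(x)\|_\gamma^2\le L+2\Lambda L\le r^2:=3\Lambda L.$$

Let $x,x'$ be padded points with different centers $c,c'$. Adding their two gaps gives $\langle x-x',c-c'\rangle_\gamma\ge\Lambda/100$. Either $\|x-x'\|_\gamma>r$, or $\|c-c'\|_\gamma\le3r$ and hence $\|x-x'\|_\gamma\ge\Lambda/(300r)$. In both cases $\kappa_\gamma(x,x')\le n^{-2}$.

*Step 2: a short description of the assignment.* For a padded $x$ with center $c$, and any $c'\ne c$, let $\Delta=S_{c'}(x)-S_c(x)\ge\Lambda/100$. Then
$$\|x-c'\|_\gamma^2+\|x-c\|_\gamma^2\le\Delta+8\Lambda L\le10^3L\Delta .$$
Apply Lemma 3 with $M=10^7L^2$. By Chebyshev's inequality, $c$ still has a strictly smaller score than $c'$ under $\gamma'$ with probability at least $0.9$.

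Take $R=\lceil10L\rceil$ independent copies of $\gamma'$. By Hoeffding's inequality, each comparison holds in a strict majority of the copies except with probability $n^{-3}$. There are at most $n^2$ comparisons. Hence there is an outcome in which all majorities are correct and the copies have at most $2RMN$ nonzero widths in total.

Define $\hat c(x_i)$ as the center that beats every other center in a strict majority of the copies, or as the first center if there is none. Then $\hat c(x)=c(x)$ at all padded points.

We count the possible maps $\hat c$ over all labelings. Recall that $T$ linear forms in $P$ variables produce at most $(2T+1)^P$ sign vectors in $\{-,0,+\}^T$. Once the centers and the supports of the copies are fixed, $\hat c$ is determined by the signs of at most $Rn^3$ linear forms in the nonzero widths and the offsets. The number of these variables is $P=O(L^3/\rho^2)$. There are at most $(n+1)^{2/\rho^2}$ choices of centers and $(Rd+1)^P$ choices of supports. The number of maps is therefore at most
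$$\exp\big(O(\rho^{-2}L^3\log(nd))\big).\tag{4}$$

*Step 3: a short description of the signs.* Within the cluster of $c$, we have $\kappa_\gamma(x,x')=\sum_\alpha\psi_{c,\alpha}(x)\psi_{c,\alpha}(x')$, where $\alpha$ runs over multi-indices and
$$\psi_{c,\alpha}(x)=1[c(x)=c]\;e^{-\|x-c\|_\gamma^2}\sqrt{\frac{(2\gamma)^\alpha}{\alpha!}}\;(x-c)^\alpha .$$
Let $k=\lceil5r^2\rceil=O(L^3)$. The terms with $|\alpha|>k$ form a positive semidefinite matrix. Each of its diagonal entries is the tail probability of a Poisson variable with mean at most $2r^2$, and so is at most $e^{2(e-1)r^2-k}\le n^{-2}$.

Restrict to the padded points. The omitted terms and the entries between clusters each form a matrix of norm at most $1/n$. Thus $\mathbf K\preceq\Phi\Phi^{\rm T}$, where the columns of $\Phi$ are the $\psi_{c,\alpha}$ with $|\alpha|\le k$ together with the unit vectors. Every row of $\Phi$ has squared norm at most 2. The vector $\boldsymbol f$ of values of $f$ satisfies $\boldsymbol f\boldsymbol f^{\rm T}\preceq\mathbf K$. Hence $\boldsymbol f=\Phi\theta$ for some $\theta$ with $\|\theta\|_2\le1$.

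Sample column $j$ with probability $\theta_j^2/\|\theta\|_2^2$ and multiply it by $\|\theta\|_2^2/\theta_j$. This estimates $\boldsymbol f$ without bias, with variance at most 2 in each coordinate. The average of $t=\lceil200/\rho^2\rceil$ samples has the sign $\sigma_i$ at each padded point with probability at least $0.99$. Some combination of $t$ columns therefore has the correct sign at all but $n/100$ padded points.

Now multiply row $i$ by the positive number $\exp(\|x_i-c(x_i)\|_\gamma^2)$, which changes no sign. On the padded points, each column becomes a multiple of a unit vector or of a vector
$$\big(1[\hat c(x_i)=c]\,(x_i-c)^\alpha\big)_i .$$
Given $\hat c$, these vectors do not depend on $\gamma$. There are at most $n(d+1)^k+n$ of them, and any $t$ of them produce at most $(2n+1)^t$ sign vectors. Including the choice of $\hat c$, the total number of sign vectors is again bounded by (4).

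*Step 4: counting.* Each of the $2^n$ labelings differs from a vector in this list in at most $0.03n$ places. Each listed vector is that close to at most $2^{n/2}$ labelings. Hence
$$n=O\big(\rho^{-2}\log^3n\,\log(nd)\big),$$
which implies the stated upper bound.

*Lower bounds.* Let $N=\lfloor1/(4\rho^2)\rfloor$. Applying (F3) to $N$ distinct points gives $D_\rho\ge N$.

For $d\ge\rho^{-4}$, take $N$ groups of $k=\lfloor\log_2((d-1)/N)\rfloor\ge\frac12\log_2d$ points. One feature records the index of the group. Each group also has $2^k$ binary features of its own, namely the indicators of its subsets. Given a labeling, keep the index feature and, for each group, the indicator of its positive points. By (F3), there is an interpolant with squared norm at most $4N\le\rho^{-2}$. Thus $D_\rho\ge Nk$.

*Sample complexity.* Associate with $(\kappa,f)$ the partial classifier that equals $\operatorname{sign}f(x)$ where $|f(x)|\ge\rho$ and is undefined elsewhere. This class has VC dimension $D_\rho$. If undefined values count as errors, the error of this classifier is $\Pr[yf(x)<\rho]$.

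Alon et al. (2021) prove that the agnostic sample complexity of a class of partial classifiers with VC dimension $D\ge1$ is $O(D\epsilon^{-2}\log^2(D/\epsilon)+\epsilon^{-2}\log(1/\delta))$ and $\Omega(D/\epsilon^2)$. The lower bound already holds for distributions on a shattered set. This gives the remaining claims. ∎
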